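# A short proof of the MAP thresholding rules for exponential power and Cauchy noise

Claude

*Autonomous unpublished manuscript*

Antoniadis, Leporini and Pesquet studied the Maximum A Posteriori (MAP) estimate of a wavelet coefficient under an exponential power prior with exponent $\beta\in(0,1]$. For exponential power noise with exponent $\bar\beta>\beta$, they showed that it is a thresholding rule, which is hard when $\bar\beta\le1$ and has an explicit expansion at infinity when $\bar\beta>1$. For Cauchy noise, they showed that it vanishes for both small and large observations. We derive these results, for the same range of parameters, from one affine lower bound on the MAP criterion and a comparison with the value of the criterion at the observation. Local minima are never located or counted, and a derivative is taken only to obtain the expansion. The known closed-form rules are recovered as corollaries.

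*Key Words and Phrases:* wavelets, thresholding, MAP estimation, exponential power distributions, Cauchy distribution, Bernoulli's inequality.

## 1 Introduction

Wavelet denoising in the manner of DONOHO and JOHNSTONE (1994) treats the coefficients of a noisy signal one at a time. One observes $W_y=W_f+W_\xi$, where $W_f$ is a coefficient of the signal and $W_\xi$ is a coefficient of the noise, and one forms an estimate $\widehat W_f$ from $W_y$. The estimate is a *thresholding rule* if it vanishes whenever $|W_y|$ is below some positive level. The hard and soft rules with threshold $\chi$ are respectively
$$\widehat W_f=W_y\,\mathbb 1_{\{|W_y|>\chi\}},\qquad \widehat W_f=\operatorname{sign}(W_y)\max(0,|W_y|-\chi).$$
The estimate is a *double thresholding rule* if there are $0<\chi_L<\chi_U<\infty$ such that $\widehat W_f\ne0$ implies $\chi_L<|W_y|<\chi_U$.

Under Gaussian noise, the way such rules arise from MAP estimation is well understood. MOULIN and LIU (1999) analysed exponential power priors, and NIKOLOVA (2000) explained the role of nonsmoothness at the origin. ANTONIADIS and FAN (2001) obtained thresholding and an expansion at infinity for a class of penalties. For the power penalty, MARJANOVIC and SOLO (2012) described the minimizer completely, and SHEN and YU (2026) expanded it in a series. The usual method is to find the nonzero local minimizer and compare it with the origin (see also GAGNEUX *et al.*, 2025). A shorter route, used by ZHANG and ZHANG (2012), expresses the threshold of a penalty $P$, for unit noise variance, as $\inf_{\omega>0}\{\omega/2+P(\omega)/\omega\}$. This formula depends on the loss being quadratic.

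The non-Gaussian results are Propositions 1 and 2 of ANTONIADIS, LEPORINI and PESQUET (2002), hereafter ALP, whose proof is the only one we know in that generality. It consists of three arguments. For exponential power noise with $\bar\beta\le1$, the criterion is concave between zero and the observation. For $\bar\beta>1$, the variations of an auxiliary function are studied in order to isolate a local minimizer, which is then compared with the origin. For Cauchy noise, a further lemma is applied, whose hypotheses include a uniform bound on the distance from a positive observation to every positive local minimizer.

In this paper, we replace these arguments by inequality (2) below. Its proof uses only concavity and Bernoulli's inequality, and it is the same in all three cases. It reduces the question to the size of an explicit ratio, that of the values of the criterion at $W_y$ and at $0$. Our Propositions 1 and 2 are those of ALP, and the whole proof consists of Lemma 1 and the paragraphs proving these two propositions. The corollaries are not needed for it.

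Several ingredients have precedents. For quadratic loss, comparing the values at $0$ and at the observation is a known way to minimize up to a constant factor (CHAMBOLLE *et al.*, 1998; see also EHLER, 2010). Writing a potential as a concave function of a square is familiar from GEMAN and REYNOLDS (1992). The relative variable $\omega/W_y$ also appears in SHEN and YU (2026). Finally, we read the expansion off the stationarity equation, as do ANTONIADIS and FAN (2001) and ALP, but we need no study of its roots.

## 2 Thresholding rules from an affine lower bound

Let $\mathcal{EPD}(\alpha,\beta)$ be the distribution with density proportional to $\exp(-|\omega|^\beta/\alpha^\beta)$. Throughout, $W_f\sim\mathcal{EPD}(\alpha,\beta)$ with $\alpha>0$ and $0<\beta\le1$. The noise $W_\xi$ is independent of $W_f$ and has a density proportional to $e^{-L}$. Given $W_y=x$, a MAP estimate is a global minimizer on $\mathbb R$ of
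$$\mathcal F_x(\omega)=L(x-\omega)+P(\omega),\qquad P(\omega)=\frac{|\omega|^\beta}{\alpha^\beta}.\tag{1}$$
We take $\widehat W_f=0$ when $0$ is a minimizer, and let $\widehat W_f$ be any minimizer otherwise. This convention will matter only at the threshold values themselves.

Both classes of noise satisfy the following assumption.

**A.** $L(\omega)=G(|\omega|^p)$, where $p>0$ and $G$ is continuous, concave and strictly increasing on $[0,\infty)$, with $G(0)=0$.

If $x=0$, the only minimizer is $0$. Since $\mathcal F_{-x}(-\omega)=\mathcal F_x(\omega)$, we may suppose $x>0$ in all proofs. Then $\mathcal F_x(\omega)>\mathcal F_x(0)$ for $\omega<0$, and $\mathcal F_x(\omega)>\mathcal F_x(x)$ for $\omega>x$. Hence minimizers exist by continuity, and all of them lie in $[0,x]$. We put
$$m=\max(1,p),\qquad \rho(x)=\frac{\mathcal F_x(x)}{\mathcal F_x(0)}=\frac{P(x)}{L(x)}.$$

**LEMMA 1.** *Assume A, and let $x>0$.*

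*(i) If $\rho(x)\ge m$, then $0$ minimizes $\mathcal F_x$. It is the only minimizer if $\rho(x)>m$.*

*(ii) If $m=1$ and $\rho(x)<1$, then $x$ is the only minimizer.*

PROOF. Let $t\in[0,1]$. Concavity and $G(0)=0$ give $G(su)\ge sG(u)$ for $s\in[0,1]$ and $u\ge0$, so $L((1-t)x)\ge(1-t)^pL(x)$. By Bernoulli's inequality, $(1-t)^p\ge(1-t)^m\ge1-mt$. Also $P(tx)=t^\beta P(x)\ge tP(x)$. Therefore
$$\mathcal F_x(tx)\ \ge\ (1-mt)\,L(x)+t\,P(x).\tag{2}$$
In case (i), the right side is at least $L(x)=\mathcal F_x(0)$, and strictly larger if $\rho(x)>m$ and $t>0$. In case (ii), it exceeds $P(x)=\mathcal F_x(x)$ for every $t<1$. □

### 2.1 Exponential power noise

**PROPOSITION 1.** *Let $W_\xi\sim\mathcal{EPD}(\bar\alpha,\bar\beta)$, with $\bar\alpha>0$, $\bar\beta>\beta$ and $\beta\in(0,1]$. Then the MAP estimate is a thresholding rule. If $\bar\beta\le1$, it is the hard rule with threshold*
$$\chi_0=\big(\bar\alpha^{\bar\beta}/\alpha^\beta\big)^{1/(\bar\beta-\beta)}.$$
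*If $\bar\beta>1$, then as $|W_y|\to\infty$,*
$$\widehat W_f=W_y-\left(\frac{\beta\,\bar\alpha^{\bar\beta}}{\bar\beta\,\alpha^\beta}\right)^{1/(\bar\beta-1)}|W_y|^{(\beta-1)/(\bar\beta-1)}\operatorname{sign}(W_y)+o\big(|W_y|^{(\beta-1)/(\bar\beta-1)}\big).\tag{3}$$

PROOF. Assumption A holds with $p=\bar\beta$ and $G$ linear, and
$$\rho(x)=(\chi_0/x)^{\bar\beta-\beta}.$$
This exceeds $m$ for all small $x$, so Lemma 1(i) gives a thresholding rule. If $\bar\beta\le1$, then $m=1$, and the lemma gives the estimate $0$ for $x\le\chi_0$ and the estimate $x$ for $x>\chi_0$.

Let $\bar\beta>1$, and let $\widehat\omega\in[0,x]$ be any minimizer. We have $L(x-\widehat\omega)\le\mathcal F_x(\widehat\omega)\le\mathcal F_x(x)=P(x)$. Division by $L(x)$ gives
$$(1-\widehat\omega/x)^{\bar\beta}\le\rho(x),$$
so $\widehat\omega/x\to1$ as $x\to\infty$. In particular, for large $x$ the minimizer lies in $(0,\infty)$, where $\mathcal F_x$ is differentiable. The equation $\mathcal F_x'(\widehat\omega)=0$ reads
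$$x-\widehat\omega=\left(\frac{\beta\,\bar\alpha^{\bar\beta}}{\bar\beta\,\alpha^\beta}\right)^{1/(\bar\beta-1)}\widehat\omega^{\,(\beta-1)/(\bar\beta-1)}.$$
Substituting $\widehat\omega=x(1+o(1))$ on the right proves (3). □

For general $\bar\beta>1$ and $\beta<1$, ALP give a lower bound on the threshold. The variable $t$ also leads to its exact value, through an analogue of the quotient formula of ZHANG and ZHANG (2012).

**COROLLARY 1.** *Under the assumptions of Proposition 1, put*
$$\varphi(t)=\frac{1-(1-t)^{\bar\beta}}{t^\beta},\qquad M=\sup_{0<t\le1}\varphi(t),\qquad \chi=\chi_0\,M^{-1/(\bar\beta-\beta)}.$$
*Then $1\le M\le\max(1,\bar\beta)$, and $\widehat W_f=0$ if and only if $|W_y|\le\chi$.*

PROOF. We have $\varphi(1)=1$ and $\varphi(t)\le mt^{1-\beta}\le m$. For $0<t\le1$,
$$\mathcal F_x(tx)-\mathcal F_x(0)=t^\beta L(x)\,\big(\rho(x)-\varphi(t)\big).\tag{4}$$
Thus $0$ is a minimizer exactly when $\rho(x)\ge M$, that is, when $x\le\chi$. □

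The next statement recovers Corollaries 1 and 2 of ALP.

**COROLLARY 2.** *Let $W_\xi\sim\mathcal{EPD}(\bar\alpha,\bar\beta)$.*

*(i) If $\beta=1<\bar\beta$, the MAP estimate is the soft rule with threshold $\chi=\big(\bar\alpha^{\bar\beta}/(\bar\beta\alpha)\big)^{1/(\bar\beta-1)}$.*

*(ii) If $\beta<1$, $\bar\beta=2$ and $\sigma^2=\bar\alpha^2/2$, the threshold is*
$$\chi=\frac{2-\beta}{2(1-\beta)}\,\delta,\qquad\text{where }\ \delta=\left(\frac{2\sigma^2(1-\beta)}{\alpha^\beta}\right)^{1/(2-\beta)},$$
*and $\widehat W_f\to\pm\delta$ as $W_y\to\pm\chi$ with $|W_y|>\chi$.*

PROOF. (i) When $\beta=1$, whatever the noise,
$$\mathcal F_x(x-r)=h(r)+x/\alpha,\qquad h(r)=L(r)-r/\alpha,\qquad 0\le r\le x.\tag{5}$$
Here $h$ is strictly convex on $[0,\infty)$ and $h'(\chi)=0$, so the best choice is $r=\min(x,\chi)$.

(ii) The function $\varphi(t)=(2-t)t^{1-\beta}$ is continuous on $[0,1]$. Its unique maximizer is $t_*=2(1-\beta)/(2-\beta)$, and $M=t_*^{2-\beta}/(1-\beta)$. Corollary 1 then gives $\chi=\delta/t_*$. For $x>\chi$, any minimizer $tx$ satisfies $\varphi(t)>\rho(x)$ by (4). As $x\downarrow\chi$, we have $\rho(x)\to M$. This forces $t\to t_*$, so $tx\to\delta$. □

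For Gaussian noise and $\beta=1$, part (i) gives the threshold $\sigma^2/\alpha$ and no jump, in agreement with the limit of (ii) as $\beta\uparrow1$.

### 2.2 Cauchy noise

Let $\mathcal C(0,\bar\alpha)$ be the distribution with density proportional to $(1+\bar\alpha^2\omega^2)^{-1}$.

**PROPOSITION 2.** *Let $W_\xi\sim\mathcal C(0,\bar\alpha)$, with $\bar\alpha>0$, and let $\beta\in(0,1]$. Then the MAP estimate is a double thresholding rule.*

PROOF. Assumption A holds with $p=2$ and $G(u)=\log(1+\bar\alpha^2u)$. The ratio
$$\rho(x)=\frac{x^\beta}{\alpha^\beta\log(1+\bar\alpha^2x^2)}$$
tends to infinity both as $x\downarrow0$ and as $x\to\infty$. Choose $0<\chi_L<\chi_U$ such that $\rho>2$ on $(0,\chi_L]\cup[\chi_U,\infty)$. For $x$ in this set, $0$ is the only minimizer by Lemma 1(i). □

The two thresholds thus have the same cause: the penalty dominates the loss at both ends of the half-line. The proof applies unchanged to centred Student noise, for which $G$ is a positive multiple of a function of the same form.

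For completeness, we include the explicit rule for the Laplacian prior. This is Corollary 3 of ALP, and the calculation is essentially theirs.

**COROLLARY 3.** *Let $W_\xi\sim\mathcal C(0,\bar\alpha)$ and $\beta=1$. If $\alpha\bar\alpha\le1$, then $\widehat W_f=0$ for all $W_y$. If $\alpha\bar\alpha>1$, then*
$$\widehat W_f=\operatorname{sign}(W_y)\,(|W_y|-\chi_L)\,\mathbb 1_{\{\chi_L<|W_y|<\chi_U\}},$$
*where $\chi_L=\alpha-\sqrt{\alpha^2-\bar\alpha^{-2}}$, and $\chi_U$ is the unique solution greater than $\chi_L$ of $h(\chi_U)=h(\chi_L)$, with $h(r)=\log(1+\bar\alpha^2r^2)-r/\alpha$.*

PROOF. By (5), we must minimize $h$ on $[0,x]$. Its derivative has the sign of $-(r^2-2\alpha r+\bar\alpha^{-2})$. If $\alpha\bar\alpha\le1$, then $h$ is strictly decreasing and the minimum is at $r=x$. Otherwise $h$ decreases up to the smaller root $\chi_L$, increases up to the larger root, and then decreases to $-\infty$. It therefore returns to the level $h(\chi_L)$ exactly once, at $\chi_U$. If $\chi_L<x<\chi_U$, the only minimizer on $[0,x]$ is $r=\chi_L$. For all other $x$, the point $r=x$ is a minimizer. □

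## 3 Two examples

We illustrate the method on the models drawn in Figures 1 and 2 of ALP.

For $\mathcal{EPD}(1,2)$ noise and an $\mathcal{EPD}(1,0.6)$ prior, $\rho(x)=x^{-7/5}$. The estimate vanishes when $\rho(x)\ge2$, by Lemma 1. It cannot vanish when $\rho(x)<1$, since then $\mathcal F_x(x)<\mathcal F_x(0)$. This already places the threshold between $2^{-5/7}\approx0.61$ and $1$. Corollary 2 gives the jump $\delta=0.4^{5/7}\approx0.52$ and the exact threshold $\chi=7\delta/4\approx0.91$.

For $\mathcal C(0,2)$ noise and an $\mathcal{EPD}(0.55,0.7)$ prior, we find $\rho(0.1)\approx7.7$, $\rho(1)\approx0.94$ and $\rho(100)\approx3.6$. The same two tests show that the observations $0.1$ and $100$ are set to zero, while the observation $1$ is not. No equation has to be solved.

## References

ANTONIADIS, A. and J. FAN (2001), Regularization of wavelet approximations (with discussion), *Journal of the American Statistical Association* **96**, 939–967.

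ANTONIADIS, A., D. LEPORINI and J.-C. PESQUET (2002), Wavelet thresholding for some classes of non-Gaussian noise, *Statistica Neerlandica* **56**, 434–453.

CHAMBOLLE, A., R. A. DEVORE, N.-Y. LEE and B. J. LUCIER (1998), Nonlinear wavelet image processing: variational problems, compression and noise removal through wavelet shrinkage, *IEEE Transactions on Image Processing* **7**, 319–335.

DONOHO, D. L. and I. M. JOHNSTONE (1994), Ideal spatial adaptation by wavelet shrinkage, *Biometrika* **81**, 425–455.

EHLER, M. (2010), Shrinkage rules for variational minimization problems and applications to analytical ultracentrifugation, arXiv:1101.0138.

GAGNEUX, A., M. MASSIAS and E. SOUBIES (2025), Proximal operators of sorted nonconvex penalties, arXiv:2506.15315.

GEMAN, D. and G. REYNOLDS (1992), Constrained restoration and the recovery of discontinuities, *IEEE Transactions on Pattern Analysis and Machine Intelligence* **14**, 367–383.

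MARJANOVIC, G. and V. SOLO (2012), On $l_q$ optimization and matrix completion, *IEEE Transactions on Signal Processing* **60**, 5714–5724.

MOULIN, P. and J. LIU (1999), Analysis of multiresolution image denoising schemes using generalized Gaussian and complexity priors, *IEEE Transactions on Information Theory* **45**, 909–919.

NIKOLOVA, M. (2000), Local strong homogeneity of a regularized estimator, *SIAM Journal on Applied Mathematics* **61**, 633–658.

SHEN, L. and J. YU (2026), Exact series and error-controlled evaluation of the nonconvex $\ell_p$ proximity operator, arXiv:2606.31951.

ZHANG, C.-H. and T. ZHANG (2012), A general theory of concave regularization for high-dimensional sparse estimation problems, *Statistical Science* **27**, 576–593.
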